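\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Minimax error for nested Monte Carlo with Lipschitz payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
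We determine, up to constant factors, the worst-case error with which $\E[f(\E[\Xi|Y])]$ can be computed from $N$ black-box inner samples. We assume that $\Xi$ is real with a bounded moment of order $p>2$, that $f$ is Lipschitz, that $f'$ has a prescribed modulus of continuity $\omega$, and that the law of $\E[\Xi|Y]$ obeys a prescribed concentration bound. The antithetic multilevel estimator is optimal in every such class, even among adaptive algorithms. When the law is unrestricted, the cost $O(\varepsilon^{-2})$ is attainable for all payoffs of the class if and only if $\int_0\omega(t)\,t^{-1}\dd t<\infty$. Under a bounded density the condition becomes $\int_0\omega(t)\,t^{-1}\log^{-1/2}(1/t)\dd t<\infty$. For arbitrary $1$-Lipschitz payoffs and densities bounded by $B\ge2$, the worst-case cost has order $\varepsilon^{-2}\log(1/\varepsilon)\log\min(B,1/\varepsilon)$. Assuming a weak error expansion of any fixed order does not change the order of the worst-case error.
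\end{abstract}

\noindent\emph{Keywords:} Multilevel Monte Carlo; Nested Monte Carlo; Antithetic estimator; Minimax lower bound; Dini condition.

\noindent\emph{MSC 2020:} primary 65C05; secondary 62C20, 62L12.

\section{Introduction}

Nested simulation computes $\E[f(X_0)]$ when the conditional expectation $X_0=\E[F(Y,Z)|Y]$ is accessible only through inner averages $X_h=\frac1K\sum_{k=1}^KF(Y,Z_k)$, $h=1/K$. If $X_0$ could be sampled, a root mean square error (RMSE) $\varepsilon$ would cost $O(\varepsilon^{-2})$. How close a multilevel estimator comes to this benchmark depends on two kinds of regularity: that of the payoff $f$ and that of the law of $X_0$.

Giorgi, Lemaire and Pag\`es \cite{GLP18} study both. We recall how their results bear on the cost. The Multilevel Monte Carlo estimator of Giles \cite{Gi08} adds up corrections between successive values of $h$. Suppose that the bias is $O(h^{1/2})$ and that the correction at level $h$ has variance $O(h^\beta)$. Then the cost is $O(\varepsilon^{-2})$ for $\beta>1$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ for $\beta=1$. A Lipschitz payoff gives $\beta=1$. If $f'$ is $\rho$-H\"older and there are enough moments, antithetic corrections give $\beta=1+\rho$, whatever the law of $X_0$ \cite[Proposition 4.2]{GLP18}. The same paper derives expansions
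\begin{equation}\label{eq:WE}\tag{$WE_{1,R}$}
\E[f(X_h)]=\E[f(X_0)]+\sum_{r=1}^Rc_rh^r+o(h^R)
\end{equation}
from smoothness of the payoff or of the densities. These are what the weighted estimators of \cite{LP17} require.

We ask how far the H\"older assumption can be weakened, for any algorithm, and how much regularity of the law can compensate. Theorem~\ref{thm:main} gives matching bounds for every modulus of continuity $\omega$ of $f'$ and for a whole scale of concentration bounds on the law. It assumes a Lipschitz payoff, a bounded moment of order $p>2$ and black-box access to the inner samples, and it concerns the worst payoff of the class. At the two ends of the scale, the optimal RMSE with $N$ inner samples has order
\[
\frac1{\sqrt N}\int_{1/N}^1\frac{\omega(t)}t\dd t\quad\text{(any law)},\qquad
\frac1{\sqrt N}\int_{1/N}^{1/2}\frac{\omega(t)}{t\sqrt{\log(1/t)}}\dd t\quad\text{(bounded density)}.
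\]
Thus, to keep the cost $O(\varepsilon^{-2})$ for all laws, the H\"older modulus can be replaced by a Dini modulus and by no weaker one. There is also a fixed Lipschitz payoff for which both logarithms in the classical bound $\varepsilon^{-2}\log^2(1/\varepsilon)$ are necessary. A density bounded by $B\ge2$ reduces exactly one of them: the worst-case cost over $1$-Lipschitz payoffs then has order
\begin{equation}\label{eq:lipcost}
\varepsilon^{-2}\,\log(1/\varepsilon)\,\log\min(B,1/\varepsilon),
\end{equation}
uniformly in $B$. All the upper bounds are attained by the unweighted antithetic estimator. All the lower bounds hold with additive Gaussian noise and against adaptive algorithms. The worst-case error keeps its order if \eqref{eq:WE} is also imposed for a fixed $R$ (Proposition~\ref{prop:weak}).

Several upper bounds go beyond the H\"older case for particular payoffs. Under assumptions on the law, antithetic estimators reach $O(\varepsilon^{-2})$ for piecewise linear payoffs \cite{BHR15} and for maxima \cite{GG19}, and adaptive sampling reaches $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ for indicators \cite{GH19}. It is shown in \cite{BCLPT25} that antithetic corrections never increase the variance, whatever $f$. Our upper bound comes from controlling the \emph{sum} of the normalized level variances, by means of the square function of Dorronsoro \cite{Do85} and Jones \cite{Jo90}.

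As for lower bounds, Lee and Valiant \cite{LV21} showed how to reduce an adaptive experiment to its individual scenarios, and Wang et al.\ \cite{WBHJT22} studied quantiles and related functionals. The closest work is that of Nguyen \cite{Ng27}, together with two preprints of Dewasurendra on kinks and convex Lipschitz classes, which we know through the account in \cite{Ng27}. Nguyen's adaptive lower bound places perturbations at many scales around one point and uses cancellation at the scales not yet resolved. He shows that two convex payoffs with the same modulus can have different costs, so a modulus can only determine the cost of a class. We use the same cancellation, but for an arbitrary base law perturbed at all locations and scales at once. Our hard payoffs are not convex, and our base laws range from the uniform law to Cantor measures. To our knowledge the two thresholds above and formula \eqref{eq:lipcost} are new.

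Section~\ref{sec:frame} fixes the framework and states the theorem. Section~\ref{sec:useful} contains two lemmas, one for each direction. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Nested simulation and its minimax error}\label{sec:frame}

A \emph{model} consists of independent random vectors $Y,Z$ and a real Borel function $F$. We write $\Xi=F(Y,Z)$ and $X_0=\E[\Xi|Y]$. The \emph{Gaussian model with law $\pi$} is $\Xi=Y+Z$ with $Y\sim\pi$ and $Z\sim\mathcal N(0,1)$.

An \emph{algorithm} has access to independent scenarios $Y_1,Y_2,\dots$ distributed as $Y$. At each step it uses the earlier answers and an independent random seed, either to stop and return an estimate or to choose an index $i$. In the second case it receives $F(Y_i,Z)$ for a fresh copy of $Z$, at unit cost. It knows $f$ and the class of models, but observes only these answers (see Remark~\ref{rem:visible} for observed scenarios). For a class $\cM$ of models, set
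\[
e_N(f,\cM)=\inf_{\widehat\theta}\ \sup_{\cM}\ \big\|\widehat\theta-\E[f(X_0)]\big\|_2,
\]
where the infimum is over algorithms whose expected cost is at most $N$ in every model of $\cM$.

\paragraph{Payoffs.} A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,2]$ equal to $2$ on $[1,\infty)$. In particular $\omega(t)\ge2\min(1,t)$. The class $\cF_\omega$ consists of the functions $f(x)=\int_0^xg$, where $g$ is Borel and
\[
|g|\le1,\qquad |g(x)-g(y)|\le\omega(|x-y|)\quad(x\ne y).
\]
The choice $\omega\equiv2$ gives all $1$-Lipschitz functions vanishing at $0$. The choice $\omega(t)=2\min(1,t^\rho)$ gives a $\rho$-H\"older derivative.

\paragraph{Models.} Fix $p\in(2,4]$. A \emph{profile} is a nondecreasing sequence $(H(n))_{n\ge1}$ such that $H(1)=1$ and $H(n)/n$ is nonincreasing. The class $\cM_H$ consists of the models with $\|\Xi\|_p\le4$ and
\begin{equation}\label{eq:conc}
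\PP(x\le X_0<x+2^{-n})\le2^{H(n)-n}\qquad(x\in\R,\ n\ge1).
\end{equation}
For $H(n)=n$, condition \eqref{eq:conc} is void. For $H(n)=\min(n,\log_2B)$ with $B\ge2$, it says that $X_0$ has a density bounded by $B$. We write $\cG_H$ for the Gaussian models in $\cM_H$.

\paragraph{The antithetic estimator.} Let $D_0=f(\Xi)$. For $\ell\ge1$, let $X'_\ell$ and $X''_\ell$ be the means of two disjoint groups of $2^{\ell-1}$ inner samples from one scenario, and set
\[
D_\ell=f\Big(\frac{X'_\ell+X''_\ell}2\Big)-\frac{f(X'_\ell)+f(X''_\ell)}2 .
\]
With independent copies $D_\ell^{(m)}$, the estimator of \cite[Section 4.2]{GLP18} with root $2$ is
\begin{equation}\label{eq:MLMC}
\widehat\theta=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{m=1}^{N_\ell}D_\ell^{(m)}.
\end{equation}
Its mean is $\E[f(X_{2^{-L}})]$ and its cost is $\sum_\ell2^\ell N_\ell$.

\paragraph{The rate.} For $i\ge0$ put
\[
t_i=2^{-2^i},\qquad\omega_i=\omega(t_i),\qquad a_i=2^{i/2}\omega_i .
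\]
Let $\cK_H$ be the convex set of nonnegative sequences $(k_i)_{i\ge0}$ with $k_0+\dots+k_i\le H(2^i)$ for all $i$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_I=\max_{k\in\cK_H}\ \sum_{i=0}^Ia_i\sqrt{1+k_i},\qquad I(N)=\lfloor\log_2\log_2N\rfloor .
\end{equation}
In the examples below, $k_i$ is roughly the number of times the law halves its support between the resolutions $t_{i-1}$ and $t_i$. We have
\begin{equation}\label{eq:shift}
1\le\Gamma_I\le\Gamma_{I+1}\le3\Gamma_I .
\end{equation}
Indeed $a_0\ge1$, $a_{i+1}\le\sqrt2\,a_i$, and $(k_{i+1}/2)_{i\ge0}$ lies in $\cK_H$ whenever $k$ does.

Throughout, $c$ and $C$ are positive constants that depend at most on $p$ and may change from line to line. The same holds for the constants implicit in $\asymp$, unless stated otherwise. ``Large $N$'' means above an absolute threshold. We have not tried to optimize any of these constants.

\begin{Theorem}\label{thm:main}
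Let $\omega$ be a modulus and $H$ a profile.

\noindent$(a)$ For large $N$ there are $L,N_0,\dots,N_L$, depending only on $\omega$, $H$ and $N$, such that the estimator \eqref{eq:MLMC} costs at most $N$ and has RMSE at most $C\,\Gamma_{I(N)}/\sqrt N$, for every $f\in\cF_\omega$ and every model in $\cM_H$.

\noindent$(b)$ For each large $N$ there is $f\in\cF_\omega$ with $e_N(f,\cG_H)\ge c\,\Gamma_{I(N)}/\sqrt N$. Hence
\[
\mathcal E_N:=\sup_{f\in\cF_\omega}e_N(f,\cM_H)\asymp\frac{\Gamma_{I(N)}}{\sqrt N}.
\]

\noindent$(c)$ If $H(n)=n$, the payoff in $(b)$ can be chosen independently of $N$. For any $H$, if $\sup_I\Gamma_I=\infty$, there is a fixed $f\in\cF_\omega$ with $\sqrt N\,e_N(f,\cG_H)\to\infty$.
\end{Theorem}

So every payoff of $\cF_\omega$ can be handled at cost $O(\varepsilon^{-2})$ on $\cM_H$ if and only if $\sup_I\Gamma_I<\infty$.

\begin{Corollary}\label{cor:cases}
$(a)$ With no restriction on the law, $\mathcal E_N\asymp N^{-1/2}\int_{1/N}^1\omega(t)\,t^{-1}\dd t$. The same holds, with constants depending also on $\alpha\in(0,1)$, for $H(n)=\max(1,(1-\alpha)n)$, which makes the distribution function of $X_0$ $\alpha$-H\"older.

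\noindent$(b)$ For densities bounded by $B\in[2,\infty)$, with constants depending also on $B$,
\[
\mathcal E_N\asymp\frac1{\sqrt N}\int_{1/N}^{1/2}\frac{\omega(t)}{t\sqrt{\log(1/t)}}\dd t .
\]

\noindent$(c)$ For $\omega\equiv2$ and densities bounded by $B$, we have $\mathcal E_N^2\asymp N^{-1}\log N\,\log\min(B,N)$, uniformly in $B\ge2$. This gives the cost \eqref{eq:lipcost}.
\end{Corollary}

\begin{proof}
Every $k\in\cK_H$ satisfies $1+k_i\le2H(2^i)$, which gives the upper bounds on $\Gamma_I$ below. For the lower bounds we exhibit a sequence $k$.

In $(a)$, take $k_i=(1-\alpha)2^{i-1}$, with $\alpha=0$ in the unrestricted case. This gives $\Gamma_I\asymp\sum_{i\le I}2^i\omega_i$. In $(b)$, take $k=0$, which gives $\Gamma_I\asymp\sum_{i\le I}2^{i/2}\omega_i$. By Cauchy condensation these sums are comparable to $\sum_{n\le\log_2N}\omega(2^{-n})$ and $\sum_{n\le\log_2N}\omega(2^{-n})/\sqrt n$, hence to the integrals. In $(c)$, take $k_I=H(2^I)$ and $k_i=0$ otherwise. This gives $\Gamma_I^2\asymp2^IH(2^I)$.
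\end{proof}

\section{Useful results}\label{sec:useful}

A \emph{cell} of level $j\in\Z$ is an interval $[m2^{-j},(m+1)2^{-j})$ with $m\in\Z$. For a cell $U$, let $3U$ be the concentric interval of triple length. For $f\in\cF_\omega$ and $x$ in a cell $U$ of level $j$, put
\[
\beta_j(x)=2^j\inf_{A\text{ affine}}\ \sup_{3U}|f-A|\ \le\ \frac32,
\qquad
T_i=\omega_i^{-2}\sum_{2^i\le j<2^{i+3}}\beta_j^2\quad(i\ge0).
\]
The first lemma limits the number of scales at which $f$ can be far from affine near $X_0$. Its first step is the classical estimate of \cite{Do85,Jo90} and its second is the John--Nirenberg argument. We include both because they are short.

\begin{Lemma}[Affine approximation]\label{lem:beta}
Let $f\in\cF_\omega$ and $1\le q<\infty$. For every model in $\cM_H$, every $i\ge0$ and every $S\subset\{0,\dots,i\}$,
\[
\Big\|\sum_{m\in S}T_m(X_0)\Big\|_q\le C_q\big(H(2^i)+|S|\big).
\]
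\end{Lemma}

\begin{proof}
\emph{Step 1.} Let $\varphi$ be Lipschitz with $\varphi'\in L^2(\R)$, and let $\Delta_j(x)=\varphi(x+2^{-j})-2\varphi(x)+\varphi(x-2^{-j})$. Since $\sum_{j\in\Z}4^j\xi^{-2}\sin^4(2^{-j-1}\xi)$ is bounded in $\xi$, Plancherel's identity gives
\[
\sum_{j\in\Z}4^j\|\Delta_j\|_{L^2}^2\le C\|\varphi'\|_{L^2}^2 .
\]
If $x$ lies in a cell $U$ of level $j$, then $3U\subset[x-2^{1-j},x+2^{1-j}]$. On this interval, consider the piecewise affine interpolants of $\varphi$ with $2^m$ and with $2^{m+1}$ equal pieces. They differ by at most the largest of $2^m$ numbers $|\Delta_{j-1+m}(x+y)|$, where the offsets $y$ do not depend on $x$. Summing over $m$, we see that the numbers $\beta_j^\varphi$ attached to $\varphi$ satisfy
\[
\|\beta_j^\varphi\|_{L^2}\le2^j\sum_{m\ge0}2^{m/2}\|\Delta_{j-1+m}\|_{L^2}
=2\sum_{m\ge0}2^{-m/2}\,2^{j-1+m}\|\Delta_{j-1+m}\|_{L^2}.
\]
By Young's inequality, $\sum_j\|\beta_j^\varphi\|_{L^2}^2\le C\|\varphi'\|_{L^2}^2$.

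Now let $J$ be a cell of level $n\ge2^m$ with center $x_J$, and take $\varphi'=(g-g(x_J))\un_{3J}$, where $f=\int_0^\cdot g$. Then $f-\varphi$ is affine on $3J$ and $|\varphi'|\le\frac32\omega_m$. Hence there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:carleson}
\frac1{|J|}\int_J\sum_{j\ge n}\omega_m^{-2}\beta_j^2\le C_0 .
\end{equation}

\emph{Step 2.} By \eqref{eq:carleson}, each term $\omega_m^{-2}\beta_j^2$ with $j\ge2^m$ is at most $C_0$. On a cell $J$ of level $2^m$, add these terms in increasing order of $j$ and stop as soon as the sum exceeds $2C_0$. By Markov's inequality this happens on at most half of $J$, and the stopped sum is at most $3C_0$. Restart on the children of the cells where a stop occurred. After $s$ rounds we get $|\{x\in J:T_m(x)>3C_0s\}|\le2^{-s}|J|$. Thus, for an absolute $c_0>0$,
\begin{equation}\label{eq:JN}
\frac1{|J|}\int_Je^{c_0T_m}\le2\qquad\text{for every cell $J$ of level $2^m$.}
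\end{equation}

\emph{Step 3.} By the triangle inequality we may assume that $S$ lies in one residue class modulo $3$. Put $T=\sum_{m\in S}T_m$. Each $T_m$ is constant on the cells of level $2^{m+3}$. We can therefore apply \eqref{eq:JN} successively, starting with the largest index, and obtain $\int_Je^{c_0T}\le2^{|S|}$ for every cell $J$ of level $0$.

For $y\ge0$, the set $J\cap\{c_0T>y\}$ thus has length at most $2^{|S|-y}$. It is a union of cells of level $2^{i+3}$, and $H(2^{i+3})\le8H(2^i)$. Take $y=8H(2^i)+|S|+u$ with $u\ge0$. By \eqref{eq:conc}, $X_0$ lies in this set with probability at most $2^{-u}$. Since $\|X_0\|_2\le4$, for every integer $n\ge1$,
\[
\PP\big(c_0T(X_0)>8H(2^i)+|S|+u\big)\le16n^{-2}+2n\,2^{-u}.
\]
For $n=\lceil2^{u/3}\rceil$ the right-hand side is at most $C2^{-2u/3}$. Integrating this tail proves the lemma.
\end{proof}

The second lemma bounds what an algorithm can learn about a perturbation with many scales. The bound depends neither on the number of scales nor on the base law.

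\begin{Lemma}[Information bound]\label{lem:info}
There is an absolute constant $c_*\in(0,\frac12]$ with the following property. Let $\pi$ be a compactly supported probability, $N\ge1$ and $\eta=c_*/\sqrt N$. Let $u=\sum_\lambda u_\lambda$ be a finite sum of Borel functions, each index $\lambda$ having an integer level $j\ge0$. Assume that, up to $\pi$-null sets,
\begin{enumerate}
\item[(i)] each $u_\lambda$ of level $j$ vanishes outside an interval of length $2^{2-j}$, and $\int u_\lambda\dd\pi=\int xu_\lambda(x)\,\pi(\mathrm dx)=0$;
\item[(ii)] $\sum_{\lambda\text{ of level }j}|u_\lambda|\le\eta2^j$ for every $j$;
\item[(iii)] $|u|\le\frac12$.
\end{enumerate}
Consider an algorithm with expected cost at most $N$ in both Gaussian models with laws $\pi$ and $(1+u)\pi$. For any continuous $f$, in one of these models its error is at least $\frac12|\int fu\dd\pi|$ with probability at least $\frac14$. In particular its RMSE there is at least $\frac14|\int fu\dd\pi|$.
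\end{Lemma}

\begin{proof}
All expectations refer to the model with law $\pi$.

\emph{Step 1: a fixed number of samples.} Consider one scenario, with samples $\xi_k=X_0+Z_k$. For $n\ge1$ put $S_n=\sum_{k\le n}\xi_k$, $W_n=\sum_{k\le n}Z_k$ and
\[
G(x)=e^{xS_n-nx^2/2},\qquad Q(x)=n+(S_n-nx)^2 .
\]
The likelihood ratio of $(\xi_1,\dots,\xi_n)$ between the two models is $1+M_n$, where
\[
M_n=\E[u(X_0)|\xi_1,\dots,\xi_n]=\frac{\int uG\dd\pi}{\int G\dd\pi},\qquad M_0=0 .
\]
Note that $|(\log G)'|\le\sqrt Q$, that $|G''|\le QG$, and that $\sqrt Q$ is $n$-Lipschitz. We claim that, for $\lambda$ of level $j$,
\begin{equation}\label{eq:piece}
\Big|\int u_\lambda G\dd\pi\Big|\le C\int|u_\lambda|\min(1,4^{-j}Q)\,G\dd\pi .
\end{equation}
Let $U$ be the closed interval given by (i), and let $q=\min_U\sqrt Q$. If $q\ge2^j$, the claim is immediate. Otherwise $\sqrt n\le q<2^j$, so that $\sqrt Q\le q+4n2^{-j}\le5q$ on $U$, and $\log G$ oscillates by at most $20$ on $U$. By (i) we may subtract from $G$ its first order Taylor polynomial at a point of $U$. This gives
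\[
\Big|\int u_\lambda G\dd\pi\Big|\le8\cdot4^{-j}\cdot25q^2\,e^{20}\,\big(\min_UG\big)\int|u_\lambda|\dd\pi .
\]
Since $4^{-j}q^2\le\min(1,4^{-j}Q)$ on $U$, the claim follows.

Sum \eqref{eq:piece} over $\lambda$, using (ii) and $\sum_j\min(2^j,2^{-j}Q)\le4\sqrt Q$. We get $|\int uG\dd\pi|\le C\eta\int\sqrt Q\,G\dd\pi$. As $Q(X_0)=n+W_n^2$, Jensen's inequality yields
\begin{equation}\label{eq:Mn}
M_n^2\le C\eta^2\,\E[\,n+W_n^2\,|\,\xi_1,\dots,\xi_n].
\end{equation}

\emph{Step 2: an adaptive number of samples.} Draw all the sample sequences in advance. Let $\tau$ be the total number of samples that the algorithm takes from a given scenario. Let $\mathcal R$ be the $\sigma$-field generated by the seed and the sequences of the other scenarios. It is independent of the given scenario.

Knowing $\mathcal R$ and $\xi_1,\dots,\xi_n$, one can run the algorithm until it stops or asks for $\xi_{n+1}$. So $\tau$ is a stopping time for the filtration $\mathcal R\vee\sigma(\xi_1,\dots,\xi_n)$. In this filtration $(M_n)$ is a bounded martingale, whence $\E[M_\tau]=0$. Also, $\tau$ is an integrable stopping time for the larger filtration $\mathcal R\vee\sigma(X_0,Z_1,\dots,Z_n)$, so Wald's identity gives $\E[W_\tau^2]=\E[\tau]$. Multiplying \eqref{eq:Mn} by $\un_{\{\tau=n\}}$, taking expectations and summing over $n$, we obtain
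\[
\E[M_\tau^2]\le C\eta^2\,\E[\tau+W_\tau^2]=2C\eta^2\,\E[\tau].
\]

\emph{Step 3: all scenarios.} Index the preceding quantities by the scenario $i$. Given the seed, the queries are functions of the earlier answers. Hence the likelihood ratio of the whole transcript is $\prod_i(1+M_{i,\tau_i})$. We have $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. The Kullback--Leibler divergence between the two laws of the transcript is therefore
\[
-\sum_i\E[\log(1+M_{i,\tau_i})]\le\sum_i\E[M_{i,\tau_i}^2]\le C\eta^2N=Cc_*^2 .
\]
Sum and expectation can be exchanged because $|\log(1+M_{i,\tau_i})|\le\un_{\{\tau_i\ge1\}}$.

Choose $c_*$ so that $Cc_*^2\le\frac12$. By Pinsker's inequality the total variation distance is at most $\frac12$, so every test errs with probability at least $\frac14$ in one of the models. The two targets differ by $|\int fu\dd\pi|$. Apply this to the test that selects the target nearer to the estimate.
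\end{proof}

\begin{Remark}\label{rem:visible}
The lower bounds below persist, with other constants, if the algorithm is shown $Y_i$ when it first queries scenario $i$, provided the Gaussian models are relabelled as follows. Take $Y$ uniform on $[0,m)$ and $F(y,z)=\psi(\{y+U_{\lfloor y\rfloor}\})+z$, where $\psi$ is the quantile function of the desired law and $\{\cdot\}$ is the fractional part. Then $X_0$ has the desired law for every choice of $U_0,\dots,U_{m-1}$. Average over independent $U_k$, uniform on $[0,1)$. The $Y_i$ then act as an independent seed until two queried scenarios have the same integer part. This event has probability at most $N/n+n^2/m$ for every $n$, which can be made smaller than $\frac18$. It remains to apply Lemma~\ref{lem:info} to the algorithm stopped at that event.
\end{Remark}

\section{Upper bound for the antithetic estimator}\label{sec:upper}

\subsection{Strong convergence}

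We bound the second moments of the levels in groups.

\begin{Proposition}\label{prop:strong}
For every $f\in\cF_\omega$ and every model in $\cM_H$ there is $k\in\cK_H$ such that, for all $i\ge0$,
\[
\sum_{2^{i+2}<\ell\le2^{i+3}}2^\ell\,\E[D_\ell^2]\le C\Big(\omega_i^2(1+k_i)+2^{-(p-2)2^i}\Big).
\]
\end{Proposition}

\begin{proof}
Let $\sigma=\E[|\Xi-X_0|^p|Y]^{1/p}$, so that $\|\sigma\|_p\le8$. Let $\delta_\ell=\max(|X'_\ell-X_0|,|X''_\ell-X_0|)$. The Marcinkiewicz--Zygmund inequality, applied conditionally on $Y$, gives $\E[\delta_\ell^p|Y]\le C\sigma^p2^{-\ell p/2}$.

The difference $D_\ell$ is unchanged when an affine function is subtracted from $f$. Hence $|D_\ell|\le2^{1-j}\beta_j(X_0)$ on the event $\{2^{-j-1}<\delta_\ell\le2^{-j}\}$, and $D_\ell=0$ if $\delta_\ell=0$. Bounding the conditional probability of this event by $1$ or by Markov's inequality, we get
\begin{equation}\label{eq:level}
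2^\ell\,\E[D_\ell^2|Y]\le C\sum_{j\in\Z}\beta_j(X_0)^2\min\big(2^{\ell-2j},\ \sigma^p2^{(p-2)(j-\ell/2)}\big).
\end{equation}

Put $n=2^i$ and sum \eqref{eq:level} over $4n<\ell\le8n$. For fixed $j$, the sum over $\ell$ of the minimum is at most $C\sigma^2$, because its two arguments are geometric in $\ell$ and cross at the value $\sigma^2$. So the indices $n\le j<8n$ contribute at most $C\sigma^2\omega_i^2T_i(X_0)$. For the other indices we use $\beta_j\le\frac32$. Those with $j\ge8n$ contribute at most $C2^{-8n}$, by the first argument of the minimum. Those with $j<n$ contribute at most $C\sigma^p2^{-(p-2)n}$, by the second. Therefore
\[
\sum_{4n<\ell\le8n}2^\ell\,\E[D_\ell^2]\le C\Big(\omega_i^2\,\E[\sigma^2T_i(X_0)]+2^{-(p-2)n}\Big).
\]

By H\"older's inequality and Lemma~\ref{lem:beta} with $q=p/(p-2)$, there is $C_1$, depending only on $p$, such that
\[
\sum_{m\in S}\E[\sigma^2T_m(X_0)]\le C_1\big(H(2^i)+|S|\big)\qquad\text{for all }S\subset\{0,\dots,i\}.
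\]
Define $k_m=(\E[\sigma^2T_m(X_0)]/C_1-1)_+$. Taking $S=\{m\le i:k_m>0\}$ shows that $k_0+\dots+k_i\le H(2^i)$, so $k\in\cK_H$. Since $\E[\sigma^2T_i(X_0)]\le C_1(1+k_i)$, the proof is complete.
\end{proof}

\subsection{Calibration}

The sequence $k$ of Proposition~\ref{prop:strong} depends on the unknown model. We calibrate the estimator for the least favourable one.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(a)$]
Let $I=I(N)$ and let $k^*$ attain the maximum in \eqref{eq:Gamma}. For $k\in\cK_H$, the derivative of the objective at $k^*$ in the direction $k-k^*$ is nonpositive. This reads
\begin{equation}\label{eq:firstorder}
\sum_{i\le I}a_i\frac{1+k_i}{\sqrt{1+k_i^*}}\le\Gamma_I .
\end{equation}
Set $L=\lfloor\log_2N\rfloor-2$. For $\ell\le L$ define
\[
q_\ell=1\quad(\ell\le4),\qquad
q_\ell=2^{-i/2}\omega_i\sqrt{1+k_i^*}+4^{-i}\quad(2^{i+2}<\ell\le2^{i+3}).
\]
Only indices $i\le I$ occur, so $\bar q:=\sum_{\ell\le L}q_\ell\le13+4\Gamma_I\le17\,\Gamma_I$. Take $N_\ell=\lceil N2^{-\ell-1}q_\ell/\bar q\,\rceil$. The cost is at most $N/2+2^{L+1}\le N$.

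Since $f$ is $1$-Lipschitz, the bias is at most $\|X_{2^{-L}}-X_0\|_2\le4\cdot2^{-L/2}\le C/\sqrt N$. Since $|f(x)|\le|x|$, we have $\|D_\ell\|_2\le8$, which we use for $\ell\le4$. Proposition~\ref{prop:strong} and \eqref{eq:firstorder} now give
\[
\operatorname{Var}\widehat\theta\le\frac{2\bar q}N\sum_{\ell\le L}\frac{2^\ell\E[D_\ell^2]}{q_\ell}
\le\frac{C\bar q}N\Big(1+\sum_{i\le I}a_i\frac{1+k_i}{\sqrt{1+k_i^*}}+\sum_{i\ge0}4^i2^{-(p-2)2^i}\Big)
\le\frac{C\,\Gamma_I^2}N .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

We build the law of $X_0$ from its binary digits. A stretch of $n$ random digits will contribute $\sqrt n$ to the lower bound. Setting the next digit to zero opens gaps in the support, and the derivative of the payoff can be placed in these gaps. The following stretch then has the whole Lipschitz constant at its disposal again. So $k$ stretches of $n/k$ digits contribute $\sqrt{nk}$, while the concentration of the law grows by the factor $2^k$.

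\subsection{Laws with frozen digits}

Declare some positive integers \emph{frozen}, leaving infinitely many \emph{free}. Let $\nu(n)$ be the number of frozen integers in $[1,n]$. Let $\pi$ be the law of
\[
X=\sum_{j\ge1}d_j2^{-j},
\]
where $d_j=0$ for frozen $j$ and the other $d_j$ are independent fair bits. The law $\pi$ has no atoms. We regard $d_j$ and $r_j=1-2d_j$ as functions of $x\in[0,1)$.

A cell is \emph{charged} if it has positive mass. The charged cells of level $n$ have mass $2^{\nu(n)-n}$, and the restrictions of $\pi$ to them are translates of one another. Conditioning on the digits beyond $n$ shows that
\begin{equation}\label{eq:piconc}
\pi([x,x+2^{-n}))\le2^{\nu(n)-n}\qquad(x\in\R).
\end{equation}

A \emph{run} is an interval of integers $\gamma=\{a+1,\dots,b\}$, with $a\ge0$ and $|\gamma|=b-a\ge8$, all of whose elements are free except possibly $b$. To a run we attach the functions
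\[
w_j=2^j\,r_{a+2}\,r_j\,r_{j+1},\qquad a+3\le j\le b-3 .
\]
Since $X$ is linear in its digits, for every cell $J$ of level $j-1$,
\begin{equation}\label{eq:moments}
\int_Jw_j\dd\pi=\int_Jx\,w_j(x)\,\pi(\mathrm dx)=0 .
\end{equation}
Let $\mathcal U_\gamma$ be the set of right halves of the charged cells of level $b-1$. For $U\in\mathcal U_\gamma$, let $\Lambda_U$ be the symmetric tent function with base $U$ and height $1$.

\begin{Lemma}\label{lem:run}
For each run $\gamma$ there are signs $s_j\in\{-1,1\}$ and coefficients $\zeta_U\in\{-1,0,1\}$ such that the functions
\[
v_\gamma=\sum_js_jw_j,\qquad f_\gamma(x)=\int_0^x\sum_{U\in\mathcal U_\gamma}\zeta_U\Lambda_U
\]
have the following properties. The function $f_\gamma$ vanishes outside $[0,1]$, and
\[
\int f_\gamma v_\gamma\dd\pi\ge c\sqrt{|\gamma|},\qquad
\int f_\gamma v_{\gamma'}\dd\pi=0\quad\text{for every run $\gamma'$ disjoint from $\gamma$.}
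\]
\end{Lemma}

\begin{proof}
Write $\nu=\nu(a)$ and $V_j(x)=\int_{(-\infty,x]}w_j\dd\pi$. By \eqref{eq:moments}, $V_j$ vanishes at the endpoints of every cell of level $j-1$.

Suppose that $x$ lies in a charged cell of level $j+2$ with digits $(d_j,d_{j+1},d_{j+2})=(0,0,1)$. In the cell of level $j-1$ containing $x$, consider the part to the left of $x$. There $w_j$ is constant and equal to $\pm2^j$. This part contains the subcell with digits $(0,0,0)$, whose mass is $2^{\nu-j-2}$. So on the cell of level $j+2$, $V_j$ has constant sign and $|V_j|\ge2^{\nu-2}$.

One eighth of the $2^{b-1-\nu}$ intervals of $\mathcal U_\gamma$ lie in such cells, and $\int\Lambda_U=2^{-b-1}$. Hence, for each $j$,
\[
\sum_{U\in\mathcal U_\gamma}\Big|\int\Lambda_UV_j\Big|\ge2^{b-4-\nu}\,2^{-b-1}\,2^{\nu-2}=2^{-7}.
\]
There are $n=|\gamma|-5$ indices $j$. For independent uniform signs, the inequalities of Khintchine and Cauchy--Schwarz give $\E|\sum_js_jy_j|\ge c\,n^{-1/2}\sum_j|y_j|$ for all real $y_j$. Apply this to $y_j=\int\Lambda_UV_j$ and sum over $U$. For some choice of signs, $V=\sum_js_jV_j$ thus satisfies
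\[
\sum_U\Big|\int\Lambda_UV\Big|\ge c\sqrt{|\gamma|}.
\]
Set $\zeta_U=-\operatorname{sign}\int\Lambda_UV$, with $\operatorname{sign}0=0$. Integration by parts gives $\int f_\gamma v_\gamma\dd\pi=-\int f_\gamma'V\ge c\sqrt{|\gamma|}$.

The restrictions of $V$ to the charged cells of level $a+2$ are translates of one another, up to the sign $r_{a+2}$. The same is then true of $f_\gamma'$, which vanishes on the other cells. Consequently $f_\gamma'$ has zero integral on every cell of level $a+1$. It follows that $f_\gamma$ vanishes outside $[0,1]$, and that $f_\gamma(X)$ depends only on the digits $d_j$ with $j\ge a+2$.

If $\gamma'$ precedes $\gamma$, then $v_{\gamma'}(X)$ is centered and independent of $f_\gamma(X)$, so the cross term vanishes. Suppose that $\gamma'$ follows $\gamma$. Given $d_1,\dots,d_{b+1}$, the variable $f_\gamma(X)$ is a polynomial of degree at most $2$ in $X$, hence in the remaining digits. Each term of $v_{\gamma'}$ is a multiple of a product of three distinct free signs $r_j$ with $j\ge b+2$. Such a product is orthogonal to these polynomials, so the cross term vanishes again.
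\end{proof}

\subsection{Hard payoffs}

Call $(f,\pi,v)$ a \emph{configuration of depth $I$} if
\begin{itemize}
\item $f\in\cF_\omega$ vanishes outside $[0,1]$;
\item $\pi$ is a law with frozen digits, and $\nu(n)\le H(n)-1$ for all $n$;
\item $v$ is the sum of the $v_\gamma$ over a family of disjoint runs contained in $[1,2^I]$.
\end{itemize}
In particular $|v|\le1/t_I$.

Consider a configuration of depth $I(N)-1$, so that $|v|\le\sqrt N$. With $\eta=c_*/\sqrt N$, the function $u=\eta v$ satisfies the assumptions of Lemma~\ref{lem:info}. Its pieces of level $j$ are the functions $\eta s_jw_j\un_J$, where $J$ is a charged cell of level $j-1$, and (i) is \eqref{eq:moments}. By \eqref{eq:piconc} and $1+u\le2$, both Gaussian models belong to $\cG_H$. Therefore
\begin{equation}\label{eq:config}
e_N(f,\cG_H)\ge\frac{c_*}{4\sqrt N}\int fv\dd\pi .
\end{equation}

\begin{Proposition}\label{prop:config}
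For every $I\ge5$ there is a configuration of depth $I$ with $\int fv\dd\pi\ge c\,\Gamma_I$.
\end{Proposition}

\begin{proof}
\emph{Block $i$} will mean the set $\{2^{i-1}+1,\dots,2^i\}$. The tents attached to a run in block $i$ have slope at most $2/t_i$. We give two constructions. In both, $v$ is the sum of the $v_\gamma$ over the chosen runs in the blocks $i\le I$.

\emph{First construction: a law with gaps.} Let $k\in\cK_H$. For each $i$ with $k_i\ge16$, let $m_i$ be the largest power of two not exceeding $k_i/16$. Since $k_i\le2^i$, block $i$ splits into $m_i$ runs of equal length, and this length is at least $8$. Freeze the last element of each of these runs, and nothing else.

For $n$ in block $i$ we have $\nu(n)\le H(2^i)/16\le H(n)/8$. As $\nu(n)$ is an integer and $H(n)\ge1$, this implies $\nu(n)\le H(n)-1$. Define
\[
f=\sum_{i:\,k_i\ge16}\frac{\omega_i}4\sum_{\gamma\text{ in block }i}f_\gamma .
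\]
If a run $\gamma$ ends at $b$, the intervals of $\mathcal U_\gamma$ are uncharged cells of level $b$, while those of later runs lie inside charged cells of level $b$. So all the tents in $f'$ have disjoint bases. In particular $|f'|\le1$ and the series for $f$ converges uniformly.

Over a distance $t$, a weighted tent of block $i$ varies by at most $\frac12\omega_i\min(1,t/t_i)$. By concavity this is at most $\frac12\omega(t)$. At two given points at most two tents are nonzero, so $f\in\cF_\omega$. Lemma~\ref{lem:run} gives
\begin{equation}\label{eq:first}
\int fv\dd\pi\ge c\sum_{i\le I:\,k_i\ge16}\omega_i\,m_i\sqrt{2^{i-1}/m_i}\ \ge\ c\sum_{i\le I:\,k_i\ge16}a_i\sqrt{1+k_i}.
\end{equation}

\emph{Second construction: the uniform law.} Freeze nothing, and let each block $i\ge4$ be a single run $\gamma_i$. Let $f=\sum_{i\ge4}b_if_{\gamma_i}$ with $b_i\ge0$. Then $f\in\cF_\omega$ provided that
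\begin{equation}\label{eq:bi}
2\sum_{i\ge4}b_i\min(1,t/t_i)\le\omega(t)\qquad(t>0);
\end{equation}
the case $t=1$ of this condition gives $|f'|\le1$. Lemma~\ref{lem:run} gives
\begin{equation}\label{eq:second}
\int fv\dd\pi\ge c\sum_{4\le i\le I}2^{i/2}b_i .
\end{equation}

By concavity, $\omega(t)=\int_{[0,1]}\min(1,t/y)\,\mu(\mathrm dy)$, where $\mu(\mathrm dy)=\omega(0+)\delta_0(\mathrm dy)-y\,\omega''(\mathrm dy)$ is a positive measure of mass $2$ and $t/0=\infty$. Take
\[
b_i=\tfrac12\mu((t_{i+1},t_i])\quad(4\le i<I),\qquad b_I=\tfrac12\mu([0,t_I]),\qquad b_i=0\quad(i>I).
\]
Then \eqref{eq:bi} holds. Since $t_{i+1}=t_i^2$, we have for $4\le i\le I$
\begin{equation}\label{eq:tail}
\omega_{i+1}\le\mu([0,t_i])+2t_i=2\sum_{m\ge i}b_m+2t_i .
\end{equation}
Multiplying by $2^{(i+1)/2}$ and summing, we get $\sum_{i\le I}a_i\le C(1+\sum_{4\le i\le I}2^{i/2}b_i)$.

The choice $b_4=t_4$, $b_i=0$ for $i>4$, also satisfies \eqref{eq:bi}, and it makes the right-hand side of \eqref{eq:second} a positive constant. The better of the two choices yields
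\begin{equation}\label{eq:secondfinal}
\int fv\dd\pi\ge c\sum_{i\le I}a_i .
\end{equation}

\emph{Conclusion.} If $k$ attains the maximum in \eqref{eq:Gamma}, then
\[
\Gamma_I\le\sqrt{17}\sum_{i\le I}a_i+\sum_{i\le I:\,k_i\ge16}a_i\sqrt{1+k_i}.
\]
So one of the bounds \eqref{eq:first} and \eqref{eq:secondfinal} is at least $c\,\Gamma_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(b)$ and $(c)$]
Part $(b)$ follows from Proposition~\ref{prop:config} at depth $I(N)-1$, together with \eqref{eq:config} and \eqref{eq:shift}.

For $(c)$, note that in the first construction $f$ depends on $k$ but not on $I$. If $H(n)=n$, take $k_i=2^{i-1}$. The right-hand side of \eqref{eq:first} is then at least $c\sum_{5\le i\le I}2^i\omega_i$. This is at least $c\,\Gamma_I$, because $\Gamma_I\le\sqrt2\sum_{i\le I}2^i\omega_i$ and $\omega_5\ge2t_5$. The first assertion follows.

Now let $H$ be arbitrary and $\sup_I\Gamma_I=\infty$. By \eqref{eq:config}, it is enough to find one payoff for which the bound \eqref{eq:first} or \eqref{eq:second} tends to infinity with $I$. There are three cases.
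\begin{itemize}
\item If $\sum_ia_i<\infty$, choose $k^{(m)}\in\cK_H$ with $\sum_ia_i(1+k_i^{(m)})^{1/2}\ge2^m$, and put $k=\sum_{m\ge1}2^{-m}k^{(m)}\in\cK_H$. Then $\sum_ia_i\sqrt{1+k_i}\ge2^{m/2}$ for every $m$. The terms with $k_i<16$ have a finite sum, so \eqref{eq:first} diverges.
\item If $\sum_ia_i=\infty$ and $\omega(0+)=0$, take $b_i=\frac12\mu((t_{i+1},t_i])$ for all $i\ge4$. Then \eqref{eq:bi} holds, and \eqref{eq:tail} holds for all $i\ge4$. Hence $\sum_i2^{i/2}b_i=\infty$.
\item If $\omega(0+)>0$, take $b_i=\frac12\omega(0+)2^{-i/2}$. Then \eqref{eq:bi} holds because $\sum_{i\ge4}2^{-i/2}<1$, and again $\sum_i2^{i/2}b_i=\infty$.\qedhere
\end{itemize}
\end{proof}

\subsection{Weak error}

The laws above are rough, so one might hope that a weak error expansion rules them out and lets a weighted estimator do better. For an expansion of fixed order this is not so. Let $\cG_H^R(f)$ be the set of models in $\cG_H$ in which $X_0$ has a $\mathcal C^\infty$ density and there are $c_1,\dots,c_R\in[-1,1]$ with
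\[
\Big|\E[f(X_h)]-\E[f(X_0)]-\sum_{r=1}^Rc_rh^r\Big|\le h^{R+1}\qquad(h=1/K,\ K\ge1).
\]

\begin{Proposition}\label{prop:weak}
For every integer $R\ge1$ there is $c(R)>0$ with the following property. For every modulus $\omega$, every profile $H$ and every $N$ above a threshold depending only on $R$, some $\tilde f\in\cF_\omega$ satisfies
\[
e_N\big(\tilde f,\cG_H^R(\tilde f)\big)\ge c(R)\,\Gamma_{I(N)}/\sqrt N .
\]
\end{Proposition}

\begin{proof}
Fix an integer $s$ with $2^s\ge4(4R+5)$. Put $I=I(N)-s$, $t=t_I$ and $\eta=c_*/\sqrt N$. Then $t^{-(4R+5)}\le N^{1/4}$, and $t\to0$ as $N\to\infty$. Take the configuration $(f,\pi,v)$ of depth $I$ given by Proposition~\ref{prop:config}. Let $\chi$ be a fixed smooth probability density supported in $[-1,1]$, rescaled to have support in $[-t^2,t^2]$.

Let $\tilde\pi$ be the average of $\pi*\chi$ and its reflection about $-\frac12$, and set
\[
\tilde f(x)=\tfrac12\big(f(x)-f(-1-x)\big),\qquad\varphi=\tfrac\eta2\,(v\pi)*\chi .
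\]
Then $\tilde f\in\cF_\omega$ and $|\tilde f|\le1$. The laws $\tilde\pi$ and $\tilde\pi+\varphi\dd x$ have smooth densities supported in $[-\frac52,\frac52]$. They are mixtures of translates and reflections of $\pi$ and $(1+\eta v)\pi$, so they satisfy \eqref{eq:conc}. Their Gaussian models thus lie in $\cG_H$.

We check the expansion. Under $\tilde\pi$, symmetry gives $\E[\tilde f(X_h)]=0$ for all $h$, including $h=0$. In the other model, $\E[\tilde f(X_h)]=\Phi(h):=\int\tilde f\,P_h\varphi$, where $P_h$ is convolution with $\mathcal N(0,h)$. By the heat equation, for $1\le r\le R+1$,
\[
|\Phi^{(r)}(h)|\le\|\varphi^{(2r)}\|_{L^1}\le C_R\,\eta\,t^{-1-4r}\le C_RN^{-1/4}.
\]
This is at most $1$ once $N$ is large in terms of $R$. By Taylor's formula, both models then belong to $\cG_H^R(\tilde f)$.

Convolution with $\chi$ preserves the two vanishing moments of each piece of $v\pi$, and it lengthens a support of length $2^{1-j}$ by $2t^2\le2^{1-j}$. It also preserves inequalities between measures, and $\tilde\pi\ge\frac12\pi*\chi$. So the density of $\varphi\dd x$ with respect to $\tilde\pi$ satisfies assumptions (i)--(iii) of Lemma~\ref{lem:info}.

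Finally, $\tilde f=f/2$ on the support of $\varphi$, $f$ is $1$-Lipschitz and $|v|\le1/t$. Hence, once $t$ is small enough,
\[
\int\tilde f\varphi\ge\frac\eta4\Big(\int fv\dd\pi-t\Big)\ge c\,\eta\,\Gamma_I\ge c\,3^{-s}\eta\,\Gamma_{I(N)},
\]
by \eqref{eq:shift}. Lemma~\ref{lem:info} concludes the proof.
\end{proof}

The constant obtained here tends to zero as $R$ grows. The proposition is therefore compatible with the cost $O(\varepsilon^{-2}\log(1/\varepsilon))$ proved in \cite{LP17} for $\beta=1$, which assumes expansions of all orders at once, with controlled coefficients.

\end{document}
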